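# Q-Degrees in the Intrinsic Complexity of Partial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial learner [15] succeeds on a text if exactly one of its conjectures recurs forever and that conjecture is correct. Jain and Kinber [9] compared classes of r.e. languages by weak and strong reductions for this model, and proved that the recursive languages are not strongly complete. We show how far this lower bound extends. A class closed under many-one reducibility is strongly complete exactly when it contains a Q-complete set. For r.e. sets $A$, the classes of finite extensions of $A\times N$ are ordered as the Q-degrees under both reducibilities, and the hardest of them are weakly complete among behaviourally correctly learnable classes. If $A$ is nonrecursive, any class of recursive languages to which these extensions weakly reduce becomes weakly complete once the translation of texts may consult the halting problem. An example consisting of cofinite languages shows that this oracle cannot be dropped.

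## 1 Introduction

Gold [8] modelled language learning as a limiting process. A machine reads a text, that is, an enumeration of a language, and has to settle on one grammar for it (**TxtEx**-learning). In behaviourally correct learning (**TxtBc**) [3, 16], the conjectures may keep changing as long as almost all of them are correct. In partial learning [15], exactly one conjecture must occur infinitely often, and it must be correct. The last criterion is so permissive that one machine learns the class $\mathcal E$ of all recursively enumerable (r.e.) languages. Learnability therefore cannot tell easy classes from hard ones.

Reductions between learning problems can. They were introduced for functions by Freivalds, Kinber and Smith [6] and for **TxtEx** by Jain and Sharma [11]; see [10, 12] for the resulting degree structure. Jain and Kinber [9] carried them over to partial learning. A reduction translates texts forward and sequences of conjectures back. It is *strong* if all texts for one language are translated to texts for a single language. Without this requirement it is *weak*.

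Jain and Kinber compared several classes built from a chain of infinite languages and the finite sets, namely **iCOINIT**, **iINIT**, **iRINIT**, $\mathbf{iCOINIT}_k$ and $\mathbf{iINIT}_k$ for finite $k$. We call these the *chain classes*. They also proved a lower bound resting on undecidability: the class $\mathcal R$ of recursive languages is not strongly complete [9, Theorem 13]. We ask by what larger class $\mathcal R$ can be replaced, and what survives of this bound under weak reductions. The second question may look hopeless, since $\mathcal R$ contains a weakly complete class [9, Theorem 10]. Both answers turn out to be governed by Tennenbaum's Q-reducibility, known from work on Post's problem [13, 14].

We begin with strong reductions. The classes of extensions of $A\times N$ by recursive sets, for r.e. $A$, are ordered exactly as the Q-degrees (Theorem 11). The empty set gives $\mathcal R$, and the Q-complete sets give the complete degree (Theorem 12). Consequently, the Q-incomplete r.e. sets form the largest class that is closed under many-one reducibility and is not strongly complete (Corollary 13).

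Our main lower bound concerns weak reductions. Let $\mathbf{EXT}_k(A)$ consist of the extensions of $A\times N$ by at most $k$ elements, and let $\mathbf{EXT}_*(A)$ consist of all its finite extensions. Every language in these classes has a tell-tale in Angluin's sense [1]. Nevertheless, a class to which $\mathbf{EXT}_k(A)$ weakly reduces must either contain a language to which $A$ is Q-reducible, or survive $k$ rounds of deleting all languages with tell-tales (Theorem 14). The number $k$ is optimal (Theorem 15). In particular, for nonrecursive r.e. $A$, one extra element gives a class weakly below every chain class, while two give a class below none (Corollary 16). This contrasts with [9, Theorem 25], where any positive number of extra elements is as hard as one. The lower bound also embeds the r.e. Q-degrees in the weak degrees (Theorem 17) and yields weak degrees containing no class of recursive languages (Corollary 18).

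The top of this embedding has a meaning in learning theory. Every **TxtBc**-learnable class weakly reduces to $\mathbf{EXT}_*(A)$ exactly when the r.e. set $A$ is Q-complete (Theorem 20). Thus the standard example separating **TxtBc** from **TxtEx**, the finite extensions of the halting set $K$, is a hardest **TxtBc**-learnable class under weak reductions.

Finally, we examine classes of recursive languages that are hard for **TxtBc**. Any such class is weakly complete when the translation of texts may use the oracle $K$. For this it is enough that a single $\mathbf{EXT}_*(A)$, with $A$ r.e. and nonrecursive, reduces to it (Theorem 21). Without the oracle the conclusion fails badly: there is a class of cofinite languages to which every **TxtBc**-learnable class weakly reduces, but **iCOINIT** does not (Theorem 22).

## 2 Preliminaries

We follow [17] for recursion theory and [9] for learning theory. Comparisons with [9], and its statement numbers, refer to the conference version.

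$N$ is the set of natural numbers, and $[0,n]=\{0,\dots,n\}$. $W_e$ is the r.e. set with grammar $e$, and $W_{e,t}$ is the part of it enumerated in $t$ steps. Likewise $K_t$ approximates $K$. $D_u$ is the finite set with code $u$. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$, and a 1–1 recursive function $pad$ with $W_{pad(e,j)}=W_e$. Longer tuples are bracketed to the right. We write $\widehat A=\{\langle x,n\rangle:x\in A,\ n\in N\}$. A *class* is always a class of r.e. languages.

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. It is a text for $\mathrm{content}(T)$, the set of numbers occurring in it. $T[n]$ is its prefix of length $n$. The letters $\sigma,\tau$ denote finite sequences, which we order by a fixed coding. The empty sequence is $\Lambda$, and $\diamond$ denotes concatenation. A sequence is *within* $X$ if its content is a subset of $X$. A *learning machine* is a recursive map from finite sequences to $N$.

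**Definition 1.**

(a) [15] A sequence of numbers is *admissible for* $L$ if exactly one number occurs in it infinitely often, and this number is a grammar for $L$. A machine **Part**-learns $L$ if its conjectures on each text for $L$ form an admissible sequence for $L$.

(b) [8] A machine **TxtEx**-learns $L$ if, on each text for $L$, its conjectures converge to a grammar for $L$.

(c) [3, 16] A machine **TxtBc**-learns $L$ if, on each text for $L$, almost all its conjectures are grammars for $L$.

The name of a criterion also denotes the collection of classes learned by a single machine. In $\mathbf{TxtEx}[K]$ the machine may be recursive in $K$. By [15], $\mathcal E\in\mathbf{Part}$.

An *operator* $\Theta$ is a map on finite sequences that preserves the prefix relation and induces a map from infinite sequences to infinite sequences. It is recursive unless we say otherwise. The *image* of a text $T$ is $\mathrm{content}(\Theta(T))$, and $\Theta(L)$ is the collection of images of texts for $L$. If this collection has one member, we identify it with that member.

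**Definition 2.** [9] $\mathcal L\le^{Weak}\mathcal L'$ if there are operators $\Theta,\Psi$ such that, for all $L\in\mathcal L$ and $L'\in\Theta(L)$:

(a) $L'\in\mathcal L'$, and

(b) $\Psi$ maps every sequence admissible for $L'$ to a sequence admissible for $L$.

If, in addition, $\Theta(L)$ has just one member for each $L\in\mathcal L$, then $\mathcal L\le^{Strong}\mathcal L'$.

We omit the subscript **Part** used in [9]. Both relations are transitive. A class is weakly (strongly) *complete* if $\mathcal E$ weakly (strongly) reduces to it.

**Definition 3.** (See [14].) $A\le_Q B$ if there is a recursive $g$ such that, for all $x$, $x\in A\iff W_{g(x)}\subseteq B$. An r.e. set is *Q-complete* if every r.e. set is Q-reducible to it.

This relation is transitive and is implied by many-one reducibility. So an r.e. set $B$ is Q-complete iff $K\le_Q B$. If $A$ is r.e. and $A\le_Q B$, then $A$ is recursive in $B$, since its complement is r.e. in $B$. The r.e. Q-degrees are studied in [5].

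**Definition 4.** A *tell-tale* [1] for $L$ in $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. Put $\mathcal L^{(0)}=\mathcal L$, and let $\mathcal L^{(j+1)}$ consist of the members of $\mathcal L^{(j)}$ that have no tell-tale in $\mathcal L^{(j)}$.

A related iteration of Angluin's condition is used for list identification in [4].

The following classes are used throughout. Here $A$ is r.e., $k\in N\cup\{*\}$, and "at most $*$" means "finitely many".

(a) $\mathcal{FIN}$ is the class of finite languages.

(b) $\mathbf{COF}_k=\{N-D: D\text{ has at most }k\text{ elements}\}$.

(c) $\mathbf{iINIT}=\{INIT_i:i\in N\}\cup\mathcal{FIN}$, where $INIT_i=\{\langle x,y\rangle:x\le i\}$.

(d) $\mathbf{iCOINIT}=\{COINIT_i:i\in N\}\cup\mathcal{FIN}$, where $COINIT_i=\{\langle x,y\rangle:x\ge i\}$.

(e) $\mathbf{EXT}_k(A)=\{\widehat A\cup D: D\text{ has at most }k\text{ elements}\}$.

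(f) $\mathbf{REXT}(A)=\{\widehat A\cup R: R\text{ is recursive}\}$.

Thus $\mathbf{EXT}_*(\emptyset)=\mathcal{FIN}$ and $\mathbf{REXT}(\emptyset)=\mathcal R$. Since $\widehat K$ is recursively isomorphic to $K$, the class $\mathbf{EXT}_*(K)$ is a recursive copy of the class of finite extensions of $K$.

Conjecturing $\widehat A\cup\mathrm{content}(\sigma)$ on input $\sigma$ is a **TxtBc**-strategy for $\mathbf{EXT}_k(A)$. Also, $D$ is a tell-tale for $\widehat A\cup D$, so $\mathbf{EXT}_k(A)^{(1)}=\emptyset$.

## 3 Basic Properties of Reductions

We first record what we need from [9]. Parts (a) and (b) below are its Propositions 7 and 6. Part (c) combines its Proposition 14 and Theorems 15, 20, 22 and 26.

**Proposition 5.** [9]

*(a) In a weak reduction from $\mathcal L$, texts for distinct members of $\mathcal L$ have distinct images.*

*(b) There is an operator that maps any sequence in which $q$ is the least number occurring infinitely often to a sequence admissible for $W_q$.*

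*(c) Every chain class $\mathcal L$ satisfies $\mathcal{FIN}\cup\{N\}\le^{Weak}\mathbf{iCOINIT}\le^{Weak}\mathcal L\le^{Weak}\mathbf{iINIT}$.*

The next lemma uses the padding technique of [9, 15]. It lets us specify $\Psi$ by a relation between grammars, which we call a *decoding relation*.

**Lemma 6.** *Let $\Theta$ be an operator, not necessarily recursive, satisfying Definition 2(a). Let $S$ be a $\Sigma^0_3$ relation such that, whenever $L\in\mathcal L$ and $W_p\in\Theta(L)$, the set $\{e:S(p,e)\}$ is nonempty and consists of grammars for $L$. Then some recursive $\Psi$ satisfies Definition 2(b).*

*Proof.* There are uniformly r.e. sets $V_{p,e,w}$ such that $S(p,e)$ holds iff $V_{p,e,w}$ is infinite for some $w$. While reading a sequence of grammars, output $pad(e,\langle p,w\rangle)$ for the $n$-th time once $p$ has occurred $n$ times and $n$ elements of $V_{p,e,w}$ have appeared. To keep the output infinite, also output every number one additional time.

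Suppose the input is admissible for $L'\in\Theta(L)$, and $p$ occurs in it infinitely often. The numbers output infinitely often are those $pad(e,\langle p,w\rangle)$ for which $V_{p,e,w}$ is infinite. There is at least one, and all are grammars for $L$. Now apply Proposition 5(b). ∎

Our lower bounds rest on a version for operators of the locking sequence argument of Blum and Blum [2]. For an operator $\Theta$ and a sequence $\sigma$ within $X$, let
$$H(\sigma,X)=\bigcup\{\mathrm{content}(\Theta(\tau)):\tau\text{ extends }\sigma\text{ and is within }X\}.$$
This set is r.e. uniformly in $\sigma$ and a grammar for $X$. It can only shrink when $\sigma$ is extended, and only grow when $X$ grows. It contains the image of every text within $X$ that extends $\sigma$. Say that $\sigma$ is *locked on* $X$ if $H(\tau,X)=H(\sigma,X)$ for every extension $\tau$ of $\sigma$ within $X$.

**Lemma 7.** *Suppose every member of $\Theta(X)$ is r.e.*

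*(a) Every sequence within $X$ has an extension that is locked on $X$.*

*(b) If $\sigma$ is locked on $X$, then $H(\sigma,X)$ is the image of a text for $X$ extending $\sigma$.*

*Proof.* (a) Suppose $\sigma$ has no locked extension. We extend $\sigma$ in steps. At step $e$, the current sequence $\tau$ is not locked. So there are $y\in H(\tau,X)$ and an extension $\tau'$ within $X$ with $y\notin H(\tau',X)$. If $y\in W_e$, pass to $\tau'$. Otherwise, pass to an extension of $\tau$ within $X$ on which $\Theta$ outputs $y$. Then append the $e$-th entry of a fixed text for $X$. The result is a text for $X$ whose image differs from every $W_e$, a contradiction.

(b) Take the elements $y$ of $H(\sigma,X)$ in turn, and extend the current sequence within $X$ so that $\Theta$ outputs $y$. This is possible because $\sigma$ is locked. Interleave these extensions with the entries of a text for $X$. ∎

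**Corollary 8.** *If $\mathcal L\le^{Weak}\mathcal M$ and $\mathcal M^{(1)}=\emptyset$, then $\mathcal L^{(1)}=\emptyset$.*

*Proof.* Let $L\in\mathcal L$, let $\sigma$ be locked on $L$, and let $D$ be a tell-tale for $H(\sigma,L)$ in $\mathcal M$. Choose an extension $\tau$ of $\sigma$ within $L$ with $D\subseteq\mathrm{content}(\Theta(\tau))$. Suppose $L'\in\mathcal L$ and $\mathrm{content}(\tau)\subseteq L'\subseteq L$. A text for $L'$ extending $\tau$ has an image between $D$ and $H(\sigma,L)$, hence equal to $H(\sigma,L)$. By Proposition 5(a), $L'=L$. ∎

## 4 Strongly Complete Classes and the Classes REXT(A)

A Q-reduction between two r.e. sets gives a strong reduction between their classes of extensions.

**Lemma 9.** *Let $A,B$ be r.e. with $A\le_Q B$. Then $\mathbf{REXT}(A)\le^{Strong}\mathbf{REXT}(B)$, and $\mathbf{EXT}_k(A)\le^{Strong}\mathbf{EXT}_k(B)$ for all $k\in N\cup\{*\}$.*

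*Proof.* Let $g$ be the Q-reduction. For each $x$, run a process that announces the elements of $W_{g(x)}$ one at a time. It makes a new announcement only after all earlier announced elements have appeared in $B$. If $x\in A$, every announced element is in $B$. If $x\notin A$, exactly one announcement is of an element outside $B$. Define
$$X^\sharp=\{\langle b,x,n,t\rangle:\langle x,n\rangle\in X\text{ and process }x\text{ announces }b\text{ at step }t\}$$
and $\Theta(X)=\widehat B\cup X^\sharp$. This set can be enumerated from any text for $X$.

Since $(\widehat A)^\sharp\subseteq\widehat B$, we have $\Theta(\widehat A\cup R)=\widehat B\cup R^\sharp$, and $R^\sharp$ is recursive when $R$ is. The map $\langle b,x,n,t\rangle\mapsto\langle x,n\rangle$ is a bijection from $\Theta(X)-\widehat B$ onto $X-\widehat A$. Hence $\Theta$ preserves the number of extra elements and is 1–1 on supersets of $\widehat A$. A decoding relation is "$\widehat A\subseteq W_e$ and $\Theta(W_e)=W_p$". ∎

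For the converse, we observe that the proof of [9, Theorem 13] really constructs a Q-reduction.

**Lemma 10.** *If $A$ is r.e. and $\mathbf{EXT}_1(A)\le^{Strong}\mathcal L$, then $A\le_Q L$ for some $L\in\mathcal L$.*

*Proof.* Let $L=\Theta(\widehat A)$. The set $\Theta(\widehat A\cup\{\langle x,0\rangle\})=H(\Lambda,\widehat A\cup\{\langle x,0\rangle\})$ is r.e. uniformly in $x$ and contains $L$. By Proposition 5(a), it is contained in $L$ iff $x\in A$. ∎

**Theorem 11.** *For r.e. sets $A,B$, $\mathbf{REXT}(A)\le^{Strong}\mathbf{REXT}(B)$ iff $A\le_Q B$.*

*Proof.* Every $\widehat B\cup R\in\mathbf{REXT}(B)$ is Q-reducible to $B$: assign to $\langle x,n\rangle$ the empty set if $\langle x,n\rangle\in R$, and $\{x\}$ otherwise. Now apply Lemmas 9 and 10. ∎

We next show that this family of degrees, which contains the degree of $\mathcal R$, reaches the complete degree.

**Theorem 12.** *For an r.e. set $B$, $\mathbf{REXT}(B)$ is strongly complete iff $B$ is Q-complete.*

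*Proof.* Necessity follows from Theorem 11 with $A=K$. For sufficiency, by Lemma 9 it is enough to find one r.e. set $P$ with $\mathcal E\le^{Strong}\mathbf{REXT}(P)$.

Let $c_t(x)$ be the number of $e\le x$ with $x\in W_{e,t}$, and let $c(x)=\lim_t c_t(x)$. Put
$$P=\{\langle x,j\rangle:j<c(x)\},\qquad z(x,t)=\langle\langle x,c_t(x)\rangle,t\rangle.$$
Then $P$ is r.e., and $z$ is a 1–1 recursive function with recursive range. Moreover, $z(x,t)\in\widehat P$ iff $c_t(x)<c(x)$. Define
$$\Theta(X)=\widehat P\cup\{z(x,t):x\in X,\ t\in N\}.$$
For each $x$ and all large $t$, we have $z(x,t)\in\Theta(X)$ iff $x\in X$. So $\Theta$ is 1–1, and "$\Theta(W_e)=W_p$" is a decoding relation.

If $x\ge e$ and $x\in W_e-W_{e,t}$, then $c_t(x)<c(x)$, so $z(x,t)\in\widehat P$. Therefore
$$\Theta(W_e)=\widehat P\cup\{z(x,t):x\in W_{e,t}\text{ or }x\in W_e\cap[0,e]\}.$$
For each fixed $e$, the second set on the right is recursive. Thus $\Theta(W_e)\in\mathbf{REXT}(P)$. ∎

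Call a class *m-closed* if it contains every set that is many-one reducible to one of its members. The class $\mathcal R$ is m-closed. Among such classes we obtain the best possible form of [9, Theorem 13].

**Corollary 13.** *Every strongly complete class contains a Q-complete set. For m-closed classes the converse holds. Hence the Q-incomplete r.e. sets form the largest m-closed class that is not strongly complete.*

*Proof.* The first claim is Lemma 10 with $A=K$. An m-closed class containing a Q-complete set $B$ includes $\mathbf{REXT}(B)$, so Theorem 12 gives the second. The Q-incomplete r.e. sets form an m-closed class by transitivity of $\le_Q$. ∎

This largest class contains every Turing-incomplete r.e. set. It also contains all hyperhypersimple sets [7], some of which are Turing complete (see [14]).

## 5 Relationship between EXT Classes and Classes of Recursive Languages

A weak reduction can evade Lemma 10, but only if its target lacks tell-tales. The next theorem measures this cost. If $A$ is nonrecursive, its hypothesis holds for every class $\mathcal L$ of recursive languages.

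**Theorem 14.** *Let $A$ be r.e., and suppose $A\not\le_Q L$ for every $L\in\mathcal L$.*

*(a) If $k\in N$ and $\mathbf{EXT}_k(A)\le^{Weak}\mathcal L$, then $\mathcal L^{(k)}\ne\emptyset$.*

*(b) If $\mathbf{EXT}_*(A)\le^{Weak}\mathcal L$, then some nonempty $\mathcal S\subseteq\mathcal L$ satisfies $\mathcal S^{(1)}=\mathcal S$.*

*Proof.* Let $\Theta$ witness the reduction. Let $j$ range over $[0,k]$ in case (a), and over $N$ in case (b). Define
$$\mathcal S_j=\{H(\sigma,X):X\supseteq\widehat A,\ \mathrm{card}(X-\widehat A)=j,\ \sigma\text{ is locked on }X\}.$$
By Lemma 7, $\mathcal S_0\ne\emptyset$ and $\mathcal S_j\subseteq\mathcal L$. We prove the following whenever $\mathcal S_{j+1}$ is defined.

(†) For each $L\in\mathcal S_j$ and each finite $D\subseteq L$, some $L'\in\mathcal S_{j+1}$ satisfies $D\subseteq L'\subsetneq L$.

Write $L=H(\sigma,X)$ as in the definition of $\mathcal S_j$. Choose $n$ such that $X-\widehat A$ contains no pair $\langle x,n\rangle$, and put $X_x=X\cup\{\langle x,n\rangle\}$. The sets $H(\sigma,X_x)$ are uniformly r.e., and they equal $L$ when $x\in A$. As $A\not\le_Q L$, there must be some $x\notin A$ with $H(\sigma,X_x)\subseteq L$.

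By Lemma 7(b), $\sigma$ has an extension within $X$ on which $\Theta$ outputs all of $D$. Extend this further to a sequence $\tau$ locked on $X_x$. Then $L'=H(\tau,X_x)$ belongs to $\mathcal S_{j+1}$, and
$$D\subseteq L'\subseteq H(\sigma,X_x)\subseteq L.$$
Since $X_x\ne X$, Proposition 5(a) gives $L'\ne L$. This proves (†).

For (a), induction on $i$ using (†) shows that $\mathcal S_j\subseteq\mathcal L^{(i)}$ whenever $i+j\le k$. In particular, $\mathcal S_0\subseteq\mathcal L^{(k)}$. For (b), take $\mathcal S=\bigcup_j\mathcal S_j$. ∎

The bound in (a) is attained by cofinite languages. Indeed, $\mathbf{COF}_{k+1}^{(1)}=\mathbf{COF}_k$ and $\mathbf{COF}_0^{(1)}=\emptyset$, so $\mathbf{COF}_k^{(k+1)}=\emptyset$ for $k\in N$.

**Theorem 15.** *For every r.e. set $A$:*

*(a) $\mathbf{EXT}_k(A)\le^{Weak}\mathbf{COF}_k$ for all $k\in N\cup\{*\}$;*

*(b) $\mathbf{EXT}_1(A)\le^{Weak}\mathcal{FIN}\cup\{N\}$.*

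*Proof.* Say that a text $T$ *opens* the number $h=\langle z,t\rangle$ if $z$ first occurs in $T$ at position $t$. This is decidable from $T$. Call $h$ *genuine* if $z\notin\widehat A$. Let $G(T)$ be the set of genuine numbers opened by $T$. Its complement can be enumerated from $T$. If $T$ is a text for $X\supseteq\widehat A$, then $G(T)$ has one element for each element of $X-\widehat A$, and $X=X_{G(T)}$, where
$$X_G=\widehat A\cup\{z:(\exists t)\ \langle z,t\rangle\in G\}.$$

For (a), let the image of $T$ be $N-G(T)$. A decoding relation is "for some finite $G$, $W_p=N-G$ and $W_e=X_G$".

For (b), let the image be $\{h:h<\min G(T)\}$, with $\min\emptyset=\infty$. A decoding relation is "for some $G$ with at most one element, $W_p=\{h:h<\min G\}$ and $W_e=X_G$". ∎

**Corollary 16.** *Let $A$ be r.e. and nonrecursive, and let $\mathcal L$ be a chain class. Then $\mathbf{EXT}_1(A)\le^{Weak}\mathcal L$, but $\mathbf{EXT}_2(A)\not\le^{Weak}\mathcal L$.*

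*Proof.* We have $\mathbf{iINIT}^{(1)}=\{INIT_i:i\in N\}$, and in this class $\{\langle i,0\rangle\}$ is a tell-tale for $INIT_i$. So $\mathbf{iINIT}^{(2)}=\emptyset$. Apply Proposition 5(c) with Theorems 14(a) and 15(b). ∎

We can now compare the classes of finite extensions with one another. Here weak reductions have no advantage over strong ones.

**Theorem 17.** *Let $A,B$ be r.e. and $k\in\{1,2,\dots\}\cup\{*\}$. The following are equivalent:*

*(a) $A\le_Q B$;*

*(b) $\mathbf{EXT}_k(A)\le^{Strong}\mathbf{EXT}_k(B)$;*

*(c) $\mathbf{EXT}_k(A)\le^{Weak}\mathbf{EXT}_k(B)$.*

*Proof.* By Lemma 9, (a) implies (b), which implies (c). Assume (c). Then $\mathbf{EXT}_1(A)\le^{Weak}\mathbf{EXT}_k(B)$, while $\mathbf{EXT}_k(B)^{(1)}=\emptyset$. By Theorem 14(a), $A$ is Q-reducible to a member of $\mathbf{EXT}_k(B)$. That member is Q-reducible to $B$, as in the proof of Theorem 11. ∎

Taking $k=1$, we obtain a copy of the r.e. Q-degrees in the weak degrees below all the chain classes. Classes of recursive languages, and indexed families in particular, miss the nonrecursive part of each of these copies.

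**Corollary 18.** *If $A$ is r.e. and nonrecursive and $k\in\{1,2,\dots\}\cup\{*\}$, then no class of recursive languages is weakly equivalent to $\mathbf{EXT}_k(A)$.*

*Proof.* Such a class $\mathcal L$ would satisfy $\mathcal L^{(1)}\ne\emptyset$ by Theorem 14, and $\mathcal L^{(1)}=\emptyset$ by Corollary 8. ∎

## 6 Classes Hard for Behaviourally Correct Learning

For the reductions belonging to **TxtEx**, the class $\mathcal{FIN}=\mathbf{EXT}_*(\emptyset)$ is weakly complete [11]. We show that, under the present reductions, $\mathbf{EXT}_*(K)$ plays this role for **TxtBc**. We need a standard application of locking sequences, whose proof we include.

**Proposition 19.** $\mathbf{TxtBc}\subseteq\mathbf{TxtEx}[K]$.

*Proof.* Let $\mathbf M$ **TxtBc**-learn $L$. Call a sequence $\sigma$ within $L$ *stable* if $W_{\mathbf M(\tau)}=W_{\mathbf M(\sigma)}$ for all its extensions $\tau$ within $L$. A stable sequence exists, since otherwise we could build a text for $L$ on which the conjectured language changes infinitely often. For stable $\sigma$ we have $W_{\mathbf M(\sigma)}=L$.

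On input $T[t]$, use $K$ to find the least $\sigma$ within $\mathrm{content}(T[t])$ with the following property: for all extensions $\tau$ within $\mathrm{content}(T[t])$ having code at most $t$, the sets $W_{\mathbf M(\tau)}$ and $W_{\mathbf M(\sigma)}$ agree on $[0,t]$. Any sufficiently long $\sigma$ qualifies, so the search ends. Output $\mathbf M(\sigma)$. On a text for $L$, the chosen sequence converges to the least stable one. ∎

In the next proof, a wrong oracle computation is erased when one of its negative answers is refuted. The idea is akin to Marchenkov's conversion of Turing reductions to Q-reductions [13].

**Theorem 20.** *For an r.e. set $A$, the following are equivalent:*

*(a) $A$ is Q-complete;*

*(b) every class in $\mathbf{TxtEx}[K]$ weakly reduces to $\mathbf{EXT}_*(A)$;*

*(c) every class in $\mathbf{TxtBc}$ weakly reduces to $\mathbf{EXT}_*(A)$.*

*Proof.* Proposition 19 shows that (b) implies (c). Since $\mathbf{EXT}_*(K)\in\mathbf{TxtBc}$, Theorem 17 shows that (c) implies (a).

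Assume (a), and let $\mathbf M^K$ **TxtEx**-learn $\mathcal L$. The set $B=\{u:D_u\cap K\ne\emptyset\}$ is r.e. By Lemma 9, it suffices to reduce $\mathcal L$ to $\mathbf{EXT}_*(B)$.

On a text $T$, the operator $\Theta$ enumerates $\widehat B$. In addition, for all $n$ and $t$, it runs $\mathbf M$ with oracle $K_t$ on each of $T[0],\dots,T[n]$ for $t$ steps. Suppose all these computations halt, and either $n=0$ or the last two outputs differ. Then $\Theta$ outputs $\langle u,n,e\rangle$, where $e$ is the last output and $D_u$ is the set of queries answered negatively in these computations.

If some oracle answer was wrong, then $u\in B$, and the new element lies in $\widehat B$. Otherwise $u\notin B$ and the computations are the true ones, so $u$ and $e$ are determined by $T[n]$. Every true computation appears for large $t$. Thus, outside $\widehat B$, the image has exactly one element for the first conjecture of $\mathbf M^K$ and one for each mind change.

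On a text for a member of $\mathcal L$ there are finitely many such elements, and the one with the largest $n$ carries a correct grammar. A decoding relation is therefore "there is a finite nonempty $D$ disjoint from $\widehat B$ with $W_p=\widehat B\cup D$, and $e$ is the third coordinate of an element of $D$ with the largest second coordinate". ∎

By Corollary 8, $\mathbf{EXT}_*(K)$ is far from complete: not even $\mathcal{FIN}\cup\{N\}$ reduces to it. For classes of recursive languages, however, hardness for **TxtBc** forces completeness up to one use of the oracle $K$ in defining $\Theta$. The last part of the proof is a movable marker construction, in the spirit of the proof that cofiniteness is $\Sigma^0_3$-complete [17].

**Theorem 21.** *Let $A$ be r.e. and nonrecursive, and let $\mathcal L$ be a class of recursive languages with $\mathbf{EXT}_*(A)\le^{Weak}\mathcal L$. Then $\mathcal E$ weakly reduces to $\mathcal L$ by operators $\Theta',\Psi'$, where $\Theta'$ is recursive in $K$ and $\Psi'$ is recursive.*

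*Proof.* Let $\Theta$ witness the given reduction, and let $X\in\mathbf{EXT}_*(A)$. Call a text $T$ for $X$ *generic* if, for every $j$, either $W_j$ meets the image of $T$, or $W_j\cap H(T[n],X)=\emptyset$ for some $n$.

With oracle $K$ we can uniformly extend any sequence within $X$ to a generic text. At step $j$, with current sequence $\tau$, ask whether $W_j$ meets $H(\tau,X)$. If it does, pass to an extension within $X$ on which $\Theta$ outputs an element of $W_j$. Then append the next element of an enumeration of $X$.

The image $L$ of a generic text $T$ is recursive. Taking $W_j=N-L$ shows that $H(T[n],X)=L$ for all large $n$. Hence $L$ is decidable uniformly from $T$, a grammar for $X$, and $K$: each $y$ either appears in $\Theta(T)$ or is missing from some $H(T[n],X)$, but not both.

Using $K$, we define for each finite sequence $\rho$ of numbers a language $X_\rho$ and a generic text $T_\rho$ for it, with image $L_\rho\in\mathcal L$. Start with $X_\Lambda=\widehat A$. Given $\rho$ and $n$, let $\sigma$ be the shortest prefix of $T_\rho$ of length at least $n$ on which $\Theta$ outputs all of $L_\rho\cap[0,n]$. Let $V$ be the union of those $W_j$, $j\le n$, that are disjoint from $H(\sigma,X_\rho)$. There is some $z\notin X_\rho$ with
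$$V\cap H(\sigma,X_\rho\cup\{z\})=\emptyset.$$
Otherwise the complement of $X_\rho$ would be exactly the r.e. set of $z$ for which this intersection is nonempty, and $A$ would be recursive. Find the least such $z$ using $K$. Put $X_{\rho\diamond n}=X_\rho\cup\{z\}$, and let $T_{\rho\diamond n}$ be a generic text for it extending $\sigma$.

The sets $L_\rho$ are uniformly recursive in $K$ and have three properties.

(i) $L_\rho\cap[0,n]\subseteq L_{\rho\diamond n}$ for all $n$, by the choice of $\sigma$.

(ii) For each $\rho$, $L_{\rho\diamond n}\subseteq L_\rho$ for almost all $n$. Indeed, for large $n$ we have $H(\sigma,X_\rho)=L_\rho$ and $V=N-L_\rho$.

(iii) If $L_\rho=L_{\rho'}$, then $|\rho|=|\rho'|$. This follows from Proposition 5(a), since $\mathrm{card}(X_\rho-\widehat A)=|\rho|$.

Let $\mathbf M$ **Part**-learn $\mathcal E$. Given a text $T$, write $p_t=\mathbf M(T[t])$. Call $\rho$ *$t$-nested* if $L_{\rho[i+1]}\cap[0,t]\subseteq L_{\rho[i]}$ for all $i<|\rho|$. Put $\rho_0=\Lambda$. For $t\ge1$, let $\rho_t$ be the longest $t$-nested prefix of $\rho_{t-1}\diamond t$ of length at most $p_t$. At step $t$, the operator $\Theta'$ outputs
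$$O_t=L_{\rho_t}\cap[0,t].$$
We have $O_{t-1}\subseteq O_t$. If $\rho_t$ is a prefix of $\rho_{t-1}$, this holds because $\rho_{t-1}$ is $(t-1)$-nested. Otherwise it follows from (i).

Suppose $T$ is a text for an r.e. language, and $p$ is the conjecture occurring infinitely often. Then $p_t\ge p$ for almost all $t$. We show by induction that, for each $i\le p$, some $\rho$ of length $i$ is a prefix of almost all $\rho_t$. Suppose $\rho$ has this property and $|\rho|<p$. Then $\rho$ is $t$-nested for every $t$. There are two cases.

- If almost all $\rho_t$ properly extend $\rho$, the entry following $\rho$ stabilizes, since one of $\rho_{t-1},\rho_t$ is always a prefix of the other.
- Otherwise $\rho_{t-1}=\rho$ for infinitely many $t$. For a large such $t$, (ii) shows that $\rho\diamond t$ is $u$-nested for all $u$. It is then a prefix of every $\rho_u$ with $u\ge t$.

Let $\rho$ be the resulting sequence of length $p$. For almost all $t$ we have $O_t\subseteq L_\rho$. For all large $t$ with $p_t=p$ we have $\rho_t=\rho$. Hence the image of $T$ under $\Theta'$ is $L_\rho$.

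By (iii), "$W_q=L_\rho$ for some $\rho$ of length $e$" is a decoding relation in $(q,e)$. It is $\Sigma^0_3$, since equality of uniformly $K$-recursive sets is $\Pi^0_2$. Lemma 6 supplies $\Psi'$. ∎

Our last theorem shows that the oracle in Theorem 21 cannot be removed, even when the class to be reduced is the easiest chain class instead of $\mathcal E$. We modify the reduction of Theorem 15(a). An opposing operator that leaves a number out of its image will have to output a token, which commits it to leaving that number out for good.

**Theorem 22.** *There is a class $\mathcal C$ of cofinite languages such that every class in $\mathbf{TxtEx}[K]$, and hence every class in $\mathbf{TxtBc}$, weakly reduces to $\mathcal C$, but $\mathbf{iCOINIT}\not\le^{Weak}\mathcal C$.*

*Proof.* We use *opens*, *genuine*, $G(T)$ and $X_G$ as in the proof of Theorem 15, with $A=K$.

*The class.* A recursive construction, given below, runs countably many strategies. Each strategy has a number called its *host*, and each number is the host of finitely many strategies. At stage $t$, a strategy with code $\pi$ may issue the *token* $2\langle\pi,t\rangle+1$ and name a number as the token's *target*. It may later *release* the token. It holds at most one unreleased token at a time. A token that is never released is *permanent*. The host of a token is the host of its strategy.

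Define $\Theta$ so that the image of a text $T$ omits exactly

- the numbers $2h$ with $h\in G(T)$, and
- the permanent tokens whose host is in $G(T)$ and whose target is not opened by $T$.

This image can be enumerated from $T$. Whether an odd number is ever issued is decidable, and so is whether $T$ opens a given number. Being released, and lying outside $G(T)$, are enumerable conditions.

Let $\mathcal C$ be the class of images of texts for members of $\mathbf{EXT}_*(K)$. Each number is the host of finitely many permanent tokens, so these images are cofinite. For any set $L$, write $G(L)=\{h:2h\notin L\}$. If $L$ is the image of $T$, then $G(L)=G(T)$. Thus "for some finite $G$, $G(W_p)=G$ and $W_e=X_G$" is a decoding relation. So $\mathbf{EXT}_*(K)\le^{Weak}\mathcal C$, and Theorem 20 gives the first assertion.

Two properties follow from the definition of $\Theta$.

(P1) For each $h$, only finitely many $L\in\mathcal C$ have $G(L)\subseteq[0,h]$.

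(P2) Let $y$ be a permanent token with host $h$ and target $h'$, and let $L\in\mathcal C$ with $h\in G(L)$. Then $h'\in G(L)$ iff $h'$ is genuine and $y\in L$.

*The strategies.* By slowing down computations, obtain an effective list $\Theta_0,\Theta_1,\dots$ of operators such that every operator has the same image on each text as some $\Theta_e$. Write $H_e$ for $H$ defined from $\Theta_e$.

A *base* is a pair $(X,\sigma)$, where $X$ is some $COINIT_j$ and $\sigma$ is within $X$. It *protects* $h$ (for $e$) if $2h\notin H_e(\sigma,X)$. Its *test texts* are
$$T_i=\sigma\diamond x_i\diamond\#\#\cdots\qquad(i\in N),$$
where $x_0,x_1,\dots$ lists $X-\mathrm{content}(\sigma)$ in increasing order. These are texts for distinct finite languages.

The strategies are the tuples $(e,h_0,\dots,h_m)$ with $e\le h_0<\dots<h_m$. The host is $h_m$. The *children* of this strategy are the tuples $(e,h_0,\dots,h_m,h')$ with $h'>h_m$. At stage $t$, the strategies with host at most $t$ act, parents before children.

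A strategy works only while it has a base. If $m=0$, it goes through an effective list of all bases, moving to the next one whenever the current one is found not to protect $h_0$. If $m>0$, it has a base only while its parent supplies one. Whenever its base changes or is withdrawn, a strategy releases its token, withdraws any base it has supplied, and starts afresh.

While its base $(X,\sigma)$ is unchanged, the strategy visits the test texts one after another, following a schedule that lists each of them infinitely often. A visit to $T_i$ beginning at stage $t$ proceeds as follows.

1. Let $h'>h_m$ be least with $2h'\notin\mathrm{content}(\Theta_e(T_i[t]))$. Issue a token $y$ with target $h'$.
2. Wait for $2h'$ to appear in $\Theta_e(T_i)$.
3. While waiting, search for the least $n\ge|\sigma|$ such that $y$ appears in $\Theta_e(T_i[n])$. If it is found, supply the base $(X,\,T_i[n]\diamond x)$ to the child with host $h'$. Here $x$ is the $m$-th element of $X$, counting from $0$.
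4. If the wait ends, release $y$, withdraw any supplied base, and begin the next visit at the next stage.

*Verification.* Suppose $\Theta_e$ is the first operator of a weak reduction from **iCOINIT** to $\mathcal C$. From now on we consider only strategies beginning with $e$.

**Claim 23.** *Suppose a strategy eventually keeps a base $(X,\sigma)$ that protects its host. Then one of its children eventually keeps a base $(X,\sigma')$ that protects the child's host, where $\sigma'$ properly extends $\sigma$.*

To prove the claim, let $h$ be the host and let $L_i\in\mathcal C$ be the image of $T_i$ under $\Theta_e$. The $L_i$ are distinct by Proposition 5(a), and $h\in G(L_i)$ since the base protects $h$. If every visit ended, the targets chosen for each $T_i$ would tend to infinity. By their minimality, $G(L_i)\subseteq[0,h]$ for every $i$, contradicting (P1).

So some visit, say to $T_i$, never ends. Its token $y$ is permanent, and its target $h'$ lies in $G(L_i)$. By (P2), $h'$ is genuine and $y\in L_i$. Hence step 3 supplies a base $(X,\sigma')$, which is never withdrawn.

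Let $L\in\mathcal C$ be the image of any text for $X$ extending $\sigma'$. Then $h\in G(L)$ and $y\in L$. As $h'$ is genuine, (P2) gives $h'\in G(L)$. Every extension of $\sigma'$ within $X$ is a prefix of such a text, so $(X,\sigma')$ protects $h'$. This proves the claim.

It remains to find a strategy to which the claim applies. For each $j$, take $\tau_j$ locked on $COINIT_j$ with respect to $\Theta_e$. By Lemma 7 and Proposition 5(a), the sets $H_e(\tau_j,COINIT_j)$ are distinct members of $\mathcal C$. By (P1), one of them omits $2h_0$ for some $h_0\ge e$. Thus some base protects $h_0$, and the strategy $(e,h_0)$ eventually keeps the first such base $(X,\sigma_0)$.

Repeated use of Claim 23 gives $h_0<h_1<\cdots$ and sequences $\sigma_0\subset\sigma_1\subset\cdots$ such that $(X,\sigma_m)$ protects $h_m$. By step 3, the union of the $\sigma_m$ is a text for $X$. Its image under $\Theta_e$ omits every $2h_m$. This is impossible, since all members of $\mathcal C$ are cofinite. ∎

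**Corollary 24.** *The class $\mathcal C$ is weakly incomparable with every chain class. It is not weakly complete, but it becomes so when the operator on texts may be recursive in $K$.*

*Proof.* No chain class reduces to $\mathcal C$, by Theorem 22 and Proposition 5(c). Since $\mathbf{EXT}_*(K)\le^{Weak}\mathcal C$, Corollary 16 rules out a reduction in the other direction, and Theorem 21 gives the last assertion. ∎
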